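\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\kk}{^{(k)}}

\begin{document}
\title{FedDA Revisited: A Short Convergence Proof\\ and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedDA-MVR is a federated method of Li, Huang and Huang that combines adaptive gradients, restarted dual averaging and variance reduction. Their main theorem gives the rate $\tilde O((KT)^{-2/3})$ for $K$ clients, $T$ steps and a suitable number $I$ of local steps per round. Its proof uses ten lemmas and a potential function. In this paper, we derive the same bound, with the same parameters and constants, from three short inequalities in one weighted norm. The theorem first needs a correction, because it is false as stated: an explicit two-dimensional example violates it whenever $K\ge2$ and $K(I-1)\ge 2\cdot10^4$. Our proof covers the unchanged algorithm when $K=1$ or $K(I-1)\le10$, which is the largest possible range up to the value of the constant. It covers all $K$ and $I$ once a single gradient query per client and round is moved, at no cost in computation or communication.
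\end{abstract}

\section{Introduction}
In Federated Learning (FL), several clients minimize the average of their losses and only occasionally exchange information with a server. Constraints and adaptive learning rates make this harder, since the map from accumulated gradients to parameters is then nonlinear and changes over time. Li, Huang and Huang~\cite{fedda} proposed the FedDA framework for this setting. It freezes the adaptive matrix during each round and averages the accumulated gradients. Their main result~\cite[Theorem~1]{fedda} concerns the variance-reduced variant \textbf{FedDA-MVR}, and is the inequality~\eqref{eq:main} below.

The argument in~\cite{fedda} follows the disagreement of the dual states, of the primal steps and of the gradient estimates, solves a recursion with memory, and inserts the result into a potential function. We follow one quantity instead, the \emph{increment} of the local gradient estimate. Centering the increment across clients gives the source of client drift. Centering it conditionally on the past gives the sampling noise. Both operations are orthogonal projections, so one bound on the increment controls both effects. After summing over time, that bound is a scalar linear inequality.

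This calculation also exposes a term that is missing from~\cite{fedda}. At a restart, each client jumps to the server's point, but its gradient estimate is not adjusted for the jump. The resulting bias does not shrink when it is averaged over clients, and it can exceed the claimed bound by an arbitrarily large factor. Hence the theorem cannot be proved in the generality in which it is stated. Table~\ref{tab:1} shows what holds.

\begin{table}[h]
\centering
\caption{Validity of the bound~\eqref{eq:main}, which~\cite{fedda} states for FedDA-MVR with all $K$ and $I$. For that algorithm we leave open the range $K\ge2$, $10<K(I-1)<2\cdot10^4$.}\label{tab:1}
\begin{tabular}{c|c|c|c}\toprule
\textbf{Algorithm} & \textbf{Range} & \textbf{Bound} & \textbf{Reference}\\\midrule
FedDA-MVR & $K=1$ or $K(I-1)\le10$ & true & Theorem~\ref{thm:main}(a)\\
FedDA-MVR & $K\ge2$ and $K(I-1)\ge2\cdot10^4$ & false & Theorem~\ref{thm:counter}\\
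Corrected FedDA-MVR & all $K$ and $I$ & true & Theorem~\ref{thm:main}(b)\\\bottomrule
\end{tabular}
\end{table}

Our \textbf{contributions} are the following.
\begin{itemize}
\item[(i)] We give a short, self-contained proof of~\eqref{eq:main}. It keeps the constraints, the adaptive matrices, the decaying step sizes and all the constants of~\cite{fedda}.
\item[(ii)] We disprove the unrestricted statement by an example whose iterates have a closed form, and we locate the faulty step in its proof.
\item[(iii)] We show that a one-line correction of the algorithm restores the whole statement. For the unchanged algorithm, we also obtain a weaker bound for all $K$ and $I$ by retuning the parameters.
\end{itemize}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $[K]$ for $\{1,\dots,K\}$ and $I_d$ for the identity matrix. A bar denotes the client average, $\bar v=\frac1K\sum_k v\kk$. Logarithms are natural, and $\tilde O(\cdot)$ suppresses logarithmic factors.

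\section{Related Works}
\textbf{Variance Reduction in Federated Learning.} The closest work is~\cite{fedda}, from which we take the algorithm, the measure, the parameters and the descent step. All our statements about it refer to the arXiv version of February 2023; we make no claim about the later conference version~\cite{fedda24}. We know of no other proof of~\eqref{eq:main} and of no earlier report that it fails. The analysis in~\cite{fedda} is modeled on that of STEM~\cite{stem}, an unconstrained and non-adaptive method. Our correction is borrowed from STEM, whose clients keep their previous query point across a synchronization. The idea of comparing the averaged estimate with the average of the gradients at the local points also appears there. DisMUSE~\cite{dismuse} avoids the mismatch in another way, by averaging the models before it updates the estimates. Cheng et al.~\cite{cheng} analyze a different local estimator without assuming bounded heterogeneity. Averaging dual states and following the associated virtual iterate are due to Yuan, Zaheer and Reddi~\cite{yuan}. The bias in our example is akin to the known heterogeneity bias of FedAvg; see~\cite{mangold}.

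\textbf{Proof Techniques from Other Settings.} The estimator is STORM~\cite{storm}, whose analysis introduced the weighting by inverse step sizes that we use in Proposition~\ref{prop:sum}. Short analyses for a single machine are given in~\cite{liu,jiang}. Like Liu, Nguyen and Tran-Dinh~\cite{liu}, we sum the error recursion and the descent inequality separately. These analyses involve neither client drift nor restarts. Closing a loop of inequalities between norms of whole sequences is the small-gain method, used in distributed optimization by Nedi\'c, Olshevsky and Shi~\cite{nedic}.

\section{Preliminaries}
Let $\X\subseteq\mathbb R^d$ be nonempty, closed and convex. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x)=\frac1K\sum_{k=1}^K f\kk(x),\qquad f\kk(x)=\E_{\xi\sim\mathcal D\kk}[f\kk(x;\xi)],
\end{equation}
where the $f\kk$ are smooth and need not be convex. For a minibatch $\B$, the mean of the sample gradients is denoted by $\nabla f\kk(x;\B)$.

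There are $E$ rounds and $T=EI$ steps. Round $\tau$ consists of the steps $\tau I\le t<(\tau+1)I$. It starts from a server point $\tilde x_{\tau I}\in\X$ and a positive definite matrix $H_\tau$. For a fixed $\lambda>0$, a dual state $z$ is mapped to the primal point
\begin{equation}\label{eq:P}
P_\tau(z)=\underset{x\in\X}{\arg\min}\Big\{-\langle x,z\rangle+\frac1{2\lambda}(x-\tilde x_{\tau I})^{\top}H_\tau(x-\tilde x_{\tau I})\Big\}.
\end{equation}

\section{Restarted Dual Averaging and Its Correction}
Algorithm~\ref{alg} restates Algorithms~1 and~2 of~\cite{fedda}, with full participation and a single time index.

\begin{algorithm}[h]
\caption{\textbf{FedDA-MVR}, with $y_t\kk$ from~\eqref{eq:orig}, and its correction, with $y_t\kk$ from~\eqref{eq:corr}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\tilde x_0=x_0\kk=x_0\in\X$ and $\nu_0\kk=\frac1K\sum_{j}\nabla f^{(j)}(x_0;\B_0^{(j)})$ for all $k$;
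\FOR{$\tau=0$ \textbf{to} $E-1$}
\STATE Every client sets $z\kk=0$;
\FOR{$t=\tau I$ \textbf{to} $(\tau+1)I-1$, on all clients $k$ in parallel}
\STATE $z\kk\leftarrow z\kk-\eta_t\nu_t\kk$ and $x_{t+1}\kk=P_\tau(z\kk)$;
\STATE $\nu_{t+1}\kk=\nabla f\kk(x_{t+1}\kk;\B_{t+1}\kk)+(1-\alpha_{t+1})\big(\nu_t\kk-\nabla f\kk(y_t\kk;\B_{t+1}\kk)\big)$;
\ENDFOR
\STATE The server sets $\tilde x_{(\tau+1)I}=P_\tau(\bar z)$, replaces every $\nu\kk_{(\tau+1)I}$ by $\bar\nu_{(\tau+1)I}$, and computes $H_{\tau+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \textbf{FedDA-MVR}, the clients begin each round at the server's point, so the reference point in line~6 is
\begin{equation}\label{eq:orig}
y_t\kk=\tilde x_t\ \text{ if $I$ divides $t$},\qquad y_t\kk=x_t\kk\ \text{ otherwise}.
\end{equation}
In \textbf{corrected FedDA-MVR}, it is always the client's own last iterate:
\begin{equation}\label{eq:corr}
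y_t\kk=x_t\kk\ \text{ for all }t.
\end{equation}
Both versions use the coordinatewise rule
\begin{equation}\label{eq:H}
H_\tau=\mathrm{Diag}(\sqrt{\mu_\tau}+\rho),\qquad \mu_0=0,\qquad \mu_{\tau+1}=\beta_{\tau+1}\bar z^{\,2}/\eta_{(\tau+1)I-1}^2+(1-\beta_{\tau+1})\mu_\tau,
\end{equation}
where $\rho>0$ and $\beta_\tau\in[0,1]$. Our upper bounds use only Assumption~\ref{ass:H} about these matrices.

\begin{remark}
The correction affects only the first step of a round, and asks each client to remember one vector. The number of gradient queries and the amount of communication stay the same. If $K=1$ or $I=1$, the two versions coincide.
\end{remark}

\section{Theoretical Analysis}
\subsection{Assumptions}
The assumptions are those of~\cite{fedda}. They hold for all $k,\ell\in[K]$ and all points $x,y$.
\begin{assumption}[Heterogeneity]\label{ass:het}
$\|\nabla f\kk(x)-\nabla f^{(\ell)}(x)\|\le\zeta$.
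\end{assumption}
\begin{assumption}[Lower Bound]
$f^*=\inf_{\X}f$ is finite.
\end{assumption}
\begin{assumption}[Stochastic Gradients]\label{ass:var}
$\E\nabla f\kk(x;\xi)=\nabla f\kk(x)$ and $\E\|\nabla f\kk(x;\xi)-\nabla f\kk(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Adaptive Matrices]\label{ass:H}
$H_\tau$ is symmetric, is determined by the samples drawn before round $\tau$, and satisfies $H_\tau\succeq\rho I_d$ with $\rho>0$.
\end{assumption}
\begin{assumption}[Mean-Square Smoothness]\label{ass:smooth}
$\E\|\nabla f\kk(x;\xi)-\nabla f\kk(y;\xi)\|^2\le L^2\|x-y\|^2$.
\end{assumption}
\begin{assumption}[Participation]\label{ass:full}
Every client takes part in every round.
\end{assumption}
All samples are independent. The initial minibatches have size $b$, and the later ones have size $b_1$. By Jensen's inequality, Assumption~\ref{ass:smooth} extends to minibatches, and $\nabla f\kk$ and $\nabla f$ are $L$-Lipschitz.

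\subsection{Convergence Property of FedDA-MVR}
For a step $t$ of round $\tau$, define the virtual iterate $\tilde x_{t+1}=P_\tau(-\sum_{s=\tau I}^t\eta_s\bar\nu_s)$. At the end of the round it equals the server's point. The measure of~\cite{fedda} is
\[
\G_t=\frac{\rho^2}{\lambda^2\eta_t^2}\|\tilde x_t-\tilde x_{t+1}\|^2+\|\bar\nu_t-\nabla f(\tilde x_t)\|^2,
\]
and the parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=\frac{\rho K^{2/3}}{\lambda L},\qquad c=\frac{96\lambda^2L^2}{K\rho^2}+\frac{\rho}{72\kappa^3\lambda LI^2},\qquad w_t=\max\{48^3I^6K^2-t-I,\ 14^3K^{1/2}\},\\
\eta_t=\frac{\kappa}{(w_t+t+I)^{1/3}},\qquad \alpha_{t+1}=c\eta_t^2 .
\end{gathered}
\end{equation}
In~\cite{fedda}, the last relation is specified in the proof of Lemma~7.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:het}--\ref{ass:full} hold, and use the parameters~\eqref{eq:par}. Consider either
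\begin{itemize}
\item[(a)] FedDA-MVR with $K=1$ or $K(I-1)\le10$, or
\item[(b)] corrected FedDA-MVR with any $K$ and $I$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E[\G_t]\le{}&\Big[\frac{96LI^2}{T}+\frac{2L}{K^{2/3}T^{2/3}}\Big](f(x_0)-f^*)+\Big[\frac{72I^4}{bT}+\frac{3I^2}{2bK^{2/3}T^{2/3}}\Big]\sigma^2\\
&+192^2\Big(\frac{48I^2}{T}+\frac1{K^{2/3}T^{2/3}}\Big)\Big(\frac{\sigma^2}{4b_1}+\frac{2\zeta^2}{21}\Big)\log(T+1).
\end{aligned}
\end{equation}
\end{theorem}

The theorem and the next two corollaries are proved in Appendix~\ref{app}.

\begin{corollary}\label{cor:rate}
For corrected FedDA-MVR with $T\ge K^2$, $I=\Theta((T/K^2)^{1/6})$ and $b=I^2$, the left side of~\eqref{eq:main} is $\tilde O((KT)^{-2/3})$. For $K\le\epsilon^{-1/2}$, it is at most $\epsilon$ after $\tilde O(\epsilon^{-3/2}/K)$ steps and $\tilde O(K^{-1/2}\epsilon^{-5/4})$ rounds.
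\end{corollary}
The number of rounds is $\tilde O(\epsilon^{-1})$ when $K$ is of order $\epsilon^{-1/2}$. This corresponds to the condition $K\ge\sqrt T$ under which~\cite{fedda} derives that count.

\begin{corollary}\label{cor:retune}
Let $K\ge1$ and $I\ge2$ be arbitrary, and put $K'=\min\{K,10/(I-1)\}$. If the unchanged FedDA-MVR is run on $K$ clients with $K'$ in place of $K$ in~\eqref{eq:par}, then~\eqref{eq:main} holds with $K'$ in place of $K$.
\end{corollary}
For fixed $I$, the unchanged algorithm thus keeps the rate $\tilde O(T^{-2/3})$, but this bound has no linear speedup in $K$.

\section{A Counterexample}
In this section, we show that the restriction in Theorem~\ref{thm:main}(a) is necessary, up to the value of the constant.

\begin{theorem}\label{thm:counter}
Let $K\ge2$, $n=K(I-1)\ge2\cdot10^4$ and $T=48^3I^6K^2/2$. There is a problem on $\X=[-1,1]^2$ that satisfies Assumptions~\ref{ass:het}--\ref{ass:full} and on which FedDA-MVR with the parameters~\eqref{eq:par} violates~\eqref{eq:main}, for every choice of $\lambda$, $\rho$ and $\beta_\tau$. The ratio of the left side to the right side is at least $n^2/(2\cdot10^7\log n)>2$.
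\end{theorem}

\begin{proof}
\emph{The problem.} Write $x=(x[1],x[2])$. Let $\psi(0)=0$ and $\psi'(s)=\max\{-2,\min\{s,2\}\}$, and put
\[
\phi(x)=\tfrac12\big(\psi(x[1]+x[2])-\psi(x[1]-x[2])\big).
\]
On $\mathbb R^2$, the gradient $\nabla\phi$ is $1$-Lipschitz and has norm at most $2$. On $\X$, we have $\phi(x)=x[1]x[2]$. Let $f\kk=\chi_k\phi$, where $\lfloor K/2\rfloor$ of the $\chi_k$ equal $1$, as many equal $-1$, and the remaining one, if any, is $0$. Use exact gradients and start at $x_0=(0,1)$. Then $f\equiv0$, and the assumptions hold with $L=1$, $\sigma=0$ and $\zeta=4$.

For $t<T$, the maximum defining $w_t$ is attained by its first entry. Hence $\lambda\eta_t/\rho=a:=1/(48I^2)$, and $\alpha_{t+1}$ is a constant $\alpha\in[96a^2/K,\,97a^2/K]$. Since $T=K^2/(2a^3)$, we have $I\alpha\le1/20$ and $\alpha T\ge20$. Put $r=1-\alpha$ and $B_i=a\sum_{j=0}^{i-1}(1-r^j)$, so that $0\le B_i<1$ for $i\le I$.

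\emph{The iterates.} Suppose that round $\tau$ starts with $\tilde x_{\tau I}=(0,1)$, $\mu_\tau[1]=0$ and $\bar\nu_{\tau I}=(0,-v_\tau)$, where $v_\tau\ge0$. This is true for $\tau=0$, with $v_0=0$. As $H_\tau$ is diagonal, $P_\tau(z)$ clips each coordinate of $(0,1)+\lambda H_\tau^{-1}z$ to $[-1,1]$. Line~6 multiplies the difference between the local estimate and the local gradient by $r$. So induction on $i=1,\dots,I$ gives, before the server averages,
\begin{equation}\label{eq:traj}
x\kk_{\tau I+i}=(-\chi_kB_i,\ 1),\qquad \nu\kk_{\tau I+i}=\big(\chi_k(1-r^i),\ -r^iv_\tau-\chi_k^2B_i\big).
\end{equation}
Here the second coordinate of the iterate stays at $1$ because that of $\nu\kk$ is never positive. Since $\sum_k\chi_k=0$, we have $\bar z[1]=0$ and $\bar z[2]\ge0$ throughout the round. Thus $\tilde x_t$ stays at $(0,1)$, and the next round starts in the same form, with
\[
v_{\tau+1}=r^Iv_\tau+\frac{B_I}K\sum_k\chi_k^2\ \ge\ r^Iv_\tau+\frac23B_I .
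\]
By concavity, $1-r^j\ge(j/I)(1-r^I)$ for $0\le j\le I$. Hence $B_I\ge\frac12a(I-1)(1-r^I)$, and therefore $v_\tau\ge\frac13a(I-1)(1-r^{\tau I})$.

\emph{The two sides.} For $t=\tau I+i$ with $0\le i<I$, we obtain
\[
\sqrt{\G_t}=\|\bar\nu_t\|\ge r^iv_\tau\ge\tfrac13a(I-1)(r^I-r^t).
\]
The mean of $r^I-r^t$ over $t<T$ is at least $1-I\alpha-1/(\alpha T)\ge0.9$. By Jensen's inequality, the left side of~\eqref{eq:main} is at least $0.09\,a^2n^2/K^2$. Next, $I\le n$ and $KI\le2n$ give $T+1\le2\cdot48^3n^6+1\le n^8$. So the right side of~\eqref{eq:main} is
\[
192^2\,(2+2^{2/3})\,\frac{a^2}{K^2}\cdot\frac{32}{21}\log(T+1)\le1.8\cdot10^6\,\frac{a^2}{K^2}\log n .
\]
Dividing the two bounds proves the theorem.
\end{proof}

\begin{remark}
The faulty step in~\cite{fedda} is Lemma~6. Its proof discards cross terms as though $\nabla f\kk(x_t\kk;\B_t\kk)$ had conditional mean $\nabla f\kk(\tilde x_t)$, whereas the mean is $\nabla f\kk(x_t\kk)$. Two steps of our example already contradict that lemma. For $I=2$ and even $K$, \eqref{eq:traj} gives $\|\bar\nu_2-\nabla f(\tilde x_2)\|^2=a^2\alpha^2$. The lemma bounds this by $40a^2\alpha^2/K$, which is false for $K>40$.
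\end{remark}

\begin{remark}
The ratio in Theorem~\ref{thm:counter} is unbounded, so larger absolute constants cannot repair~\eqref{eq:main}. The example also has $I=\Theta((T/K^2)^{1/6})$, the choice recommended in~\cite{fedda}. The violation comes from the second term of $\G_t$, and we claim no lower bound for other measures of stationarity.
\end{remark}

\section{Conclusion}
We derived the convergence bound of FedDA-MVR from three inequalities: one for the increments of the gradient estimates, one for descent, and one for the estimation error. For the algorithm as published, the bound holds when $K(I-1)$ is below one absolute constant and, if $K\ge2$, fails when it is above another. When each client keeps its last iterate across restarts, the bound holds for all $K$ and $I$ with the original parameters and constants.

\appendix
\section{Proof of Theorems}\label{app}
In this section, we prove Theorem~\ref{thm:main} and its corollaries. No result of~\cite{fedda} is assumed.

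\subsection{Preliminary Propositions}
Put $a_t=\lambda L\eta_t/\rho$ and $W_t=w_t+t+I$. Then~\eqref{eq:par} reads
\[
a_t^3=\frac{K^2}{W_t},\qquad \alpha_{t+1}=\frac{\gamma a_t^2}{K},\qquad \gamma=96+\frac1{72KI^2}\in[96,97],
\]
where $W_0=48^3I^6K^2$, $0\le W_{t+1}-W_t\le1$ and $W_t\ge t+2$. Consequently $a_t$ is nonincreasing, and
\begin{gather}
a_0=\frac1{48I^2},\qquad I\alpha_{t+1}\le\frac1{20},\qquad \frac{a_s}{a_t}\le\Big(1+\frac I{W_0}\Big)^{1/3}\le\frac65\quad\text{for } t-I\le s\le t,\label{eq:s1}\\
\sum_{t<T}\frac{\alpha_{t+1}^2}{a_t}=\sum_{t<T}\frac{\gamma^2}{W_t}\le97^2\log(T+1),\qquad \frac1{Ta_{T-1}}\le\frac{(W_0+T)^{1/3}}{TK^{2/3}}\le\frac{48I^2}T+\frac1{(KT)^{2/3}}.\label{eq:s2}
\end{gather}
We need two standard facts.

\begin{proposition}\label{prop:P}
We have $P_\tau(0)=\tilde x_{\tau I}$ and $\langle z-z',P_\tau(z)-P_\tau(z')\rangle\ge\frac\rho\lambda\|P_\tau(z)-P_\tau(z')\|^2$. In particular, $P_\tau$ is $(\lambda/\rho)$-Lipschitz.
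\end{proposition}
\begin{proof}
The first claim is clear from~\eqref{eq:P}. For $x=P_\tau(z)$ and $x'=P_\tau(z')$, optimality gives $\langle z-\lambda^{-1}H_\tau(x-\tilde x_{\tau I}),x-x'\rangle\ge0$. Add the same inequality with $(z,x)$ and $(z',x')$ exchanged, and use $H_\tau\succeq\rho I_d$.
\end{proof}

\begin{proposition}\label{prop:sum}
If $X_t\ge0$ and $X_{t+1}\le X_t+\frac{a_t^2}K(Y_t-\theta X_t)$ for $t<T$, then
\[
(\theta-1)\sum_{t<T}a_tX_t\le\frac{KX_0}{a_0}+\sum_{t<T}a_tY_t.
\]
\end{proposition}
\begin{proof}
The hypothesis says that $\theta a_tX_t\le\frac K{a_t}(X_t-X_{t+1})+a_tY_t$. Sum by parts, and use
$K(a_t^{-1}-a_{t-1}^{-1})\le Ka_t^2(a_t^{-3}-a_{t-1}^{-3})\le a_t^2/K\le a_t$.
\end{proof}

\subsection{State Consensus Error}
For a family $v=(v\kk)_{k\in[K]}$ of random vectors, and for a sequence $(v_t)$ of such families, define the norms
\[
|v|^2=\frac1K\sum_k\E\|v\kk\|^2,\qquad \|v\|_T^2=\sum_{t<T}a_t|v_t|^2 .
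\]
A single vector or number counts as a constant family. Note that $|\bar v|\le|v|$ and $|v-\bar v|\le|v|$. By induction, all iterates have finite second moments.

Let $\E_t$ denote expectation conditional on the minibatches with index at most $t$. These determine $\tilde x_t$, $y_t\kk$ and $x_{t+1}\kk$. Abbreviate $g_t\kk=\nabla f\kk(\,\cdot\,;\B_{t+1}\kk)$, and define the \emph{increment}
\[
u_t\kk=g_t\kk(x_{t+1}\kk)-(1-\alpha_{t+1})g_t\kk(y_t\kk)-\alpha_{t+1}\nabla f(\tilde x_t).
\]
Line~6 of Algorithm~\ref{alg} then becomes
\begin{equation}\label{eq:nu}
\nu_{t+1}\kk=(1-\alpha_{t+1})\nu_t\kk+\alpha_{t+1}\nabla f(\tilde x_t)+u_t\kk .
\end{equation}
We also write
\[
d_t=\frac L{a_t}(\tilde x_t-\tilde x_{t+1}),\qquad e_t=\bar\nu_t-\nabla f(\tilde x_t),\qquad \delta_t=L|x_t-\tilde x_t|,\qquad m_t=\frac{|u_t|}{a_t}.
\]
Thus $\G_t=\|d_t\|^2+\|e_t\|^2$, and $L|y_t-\tilde x_t|\le\delta_t$ under both~\eqref{eq:orig} and~\eqref{eq:corr}. The three lemmas below relate the three unknowns $D=\|d\|_T$, $M=\|m\|_T$ and $R=\|e\|_T$. The noise enters through the constants
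\[
\varsigma^2=\frac{\sigma^2}{b_1}+\frac{\zeta^2}2,\qquad N^2=97^2\varsigma^2\log(T+1),\qquad Z^2=\frac{48I^2\sigma^2}b .
\]

\begin{lemma}\label{lem:1}
We have $\|\delta\|_T\le M/1920$ and $M\le\frac{20}{19}(D+N)$.
\end{lemma}
\begin{proof}
The estimates agree at the start of round $\tau$. Subtracting the client average from~\eqref{eq:nu} therefore gives $|\nu_\ell-\bar\nu_\ell|\le\sum_{s=\tau I}^{\ell-1}a_sm_s$ for every step $\ell$ of that round. For every step $t$ of the round, Proposition~\ref{prop:P} yields
\begin{equation}\label{eq:drift}
\delta_{t+1}\le\sum_{\ell=\tau I}^ta_\ell|\nu_\ell-\bar\nu_\ell|\le(I-1)\sum_{s=\tau I}^{t-1}a_s^2m_s .
\end{equation}
Let $\hat m_t=\frac1I\sum_{s=t-I}^{t-1}m_s$, where $m_s=0$ for $s<0$. The weights $a_t$ are nonincreasing, so delaying a sequence does not increase its norm. Hence $\|\hat m\|_T\le M$. By~\eqref{eq:s1}, $a_s^2\le a_t/(40I^2)$ for $t-I\le s\le t$. So~\eqref{eq:drift} and $\delta_0=0$ imply
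\[
\max\{\delta_t,\delta_{t+1}\}\le a_t\hat m_t/40 .
\]
Since $a_t\le1/48$, the first claim follows. For the second, write
\[
u_t\kk=\big[g_t\kk(x_{t+1}\kk)-g_t\kk(\tilde x_t)\big]-(1-\alpha_{t+1})\big[g_t\kk(y_t\kk)-g_t\kk(\tilde x_t)\big]+\alpha_{t+1}\big[g_t\kk(\tilde x_t)-\nabla f(\tilde x_t)\big].
\]
By Assumption~\ref{ass:smooth}, the first two brackets have norm at most $a_t|d_t|+\delta_{t+1}$ and $\delta_t$, respectively. By Assumptions~\ref{ass:het} and~\ref{ass:var}, the third has norm at most $\varsigma$, because
\[
\frac1K\sum_k\|\nabla f\kk-\nabla f\|^2=\frac1{2K^2}\sum_{k,\ell}\|\nabla f\kk-\nabla f^{(\ell)}\|^2\le\frac{\zeta^2}2.
\]
Therefore $m_t\le|d_t|+\hat m_t/20+\varsigma\alpha_{t+1}/a_t$. Taking $\|\cdot\|_T$ and using~\eqref{eq:s2} gives $M\le D+M/20+N$.
\end{proof}

\subsection{Descent Lemma}
\begin{lemma}\label{lem:2}
We have $\frac{95}{48}D^2\le2L(f(x_0)-f^*)+2DR$.
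\end{lemma}
\begin{proof}
For a step $t$ of round $\tau$, the points $\tilde x_t$ and $\tilde x_{t+1}$ are the images under $P_\tau$ of two dual states whose difference is $\eta_t\bar\nu_t$. Proposition~\ref{prop:P} gives $\langle\bar\nu_t,d_t\rangle\ge\|d_t\|^2$. By smoothness and $a_t\le1/48$,
\[
2L\big(f(\tilde x_{t+1})-f(\tilde x_t)\big)\le-2a_t\langle\bar\nu_t-e_t,d_t\rangle+a_t^2\|d_t\|^2\le-\tfrac{95}{48}a_t\|d_t\|^2+2a_t\langle e_t,d_t\rangle .
\]
Sum over $t<T$, take expectations, and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Gradient Error Contraction}
\begin{lemma}\label{lem:3}
In both cases of Theorem~\ref{thm:main}, we have $R\le\frac1{13}Z+\frac{19}{100}M$.
\end{lemma}
\begin{proof}
Define the noise $\omega_t\kk=u_t\kk-\E_tu_t\kk$ and the jump $J_t=\frac1K\sum_k[\nabla f\kk(x_t\kk)-\nabla f\kk(y_t\kk)]$. The server does not change $\bar\nu_t$. So averaging~\eqref{eq:nu} over the clients shows that $\bar\nu_t-\frac1K\sum_k\nabla f\kk(y_t\kk)=p_t+q_t$, where
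\[
p_0=e_0,\quad p_{t+1}=(1-\alpha_{t+1})p_t+\bar\omega_t,\qquad\quad q_0=0,\quad q_{t+1}=(1-\alpha_{t+1})q_t+J_{t+1}.
\]
By smoothness, $R\le\|p\|_T+\|q\|_T+\|\delta\|_T$.

\emph{The noise.} Given the past, $p_t$ is fixed and the $\omega_t\kk$ are independent with mean zero. Moreover, $|\omega_t|\le|u_t|$. Since $\alpha_{t+1}\le1/20$ and $\gamma\ge96$,
\begin{equation}\label{eq:noise}
|p_0|^2\le\frac{\sigma^2}{bK},\qquad |p_{t+1}|^2\le(1-\alpha_{t+1})^2|p_t|^2+\frac{|u_t|^2}K\le|p_t|^2+\frac{a_t^2}K\big(m_t^2-170|p_t|^2\big).
\end{equation}
Proposition~\ref{prop:sum} gives $169\|p\|_T^2\le Z^2+M^2$, and so $\|p\|_T\le(Z+M)/13$.

\emph{The jumps.} For the corrected algorithm, and also for $K=1$, we have $q=0$. It remains to treat~\eqref{eq:orig} with $K(I-1)\le10$. There $J_t=0$ unless $t=\tau I$ with $\tau\ge1$, and by~\eqref{eq:drift},
\[
|J_{\tau I}|\le\delta_{\tau I}\le\frac{10}{96}\sum_{s=(\tau-1)I}^{\tau I-1}\alpha_{s+1}m_s .
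\]
We compare $q$ with the moving average $h_0=0$, $h_{t+1}=(1-\alpha_{t+1})h_t+\alpha_{t+1}m_t$. A product of at most $I$ factors $1-\alpha_\ell$ is at least $19/20$ by~\eqref{eq:s1}. Unrolling the recursion for $q$ therefore gives
\[
|q_t|\le\sum_{1\le\tau\le t/I}|J_{\tau I}|\prod_{\ell=\tau I+1}^t(1-\alpha_\ell)\le\frac{10}{96}\cdot\frac{20}{19}\sum_{s<t}\alpha_{s+1}m_s\prod_{\ell=s+2}^t(1-\alpha_\ell)\le0.11\,h_t .
\]
By convexity, $h_{t+1}^2\le h_t^2+\frac{a_t^2}K(\gamma m_t^2-\gamma h_t^2)$. Proposition~\ref{prop:sum} gives $\|h\|_T^2\le\frac{96}{95}M^2$, and so $\|q\|_T\le M/9$.

The lemma now follows from Lemma~\ref{lem:1} and $\frac1{13}+\frac19+\frac1{1920}<\frac{19}{100}$.
\end{proof}

\subsection{Proof of the Main Convergence Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:1} and~\ref{lem:3} give $R\le(D+N)/5+Z/13$. By the Cauchy--Schwarz inequality,
\[
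(D+R)^2\le\Big(\frac{6D}5+\frac N5+\frac Z{13}\Big)^2\le\Big(\frac{36}{25}\cdot\frac{48}{95}+\frac2{25}+\frac{32}{169}\Big)\Big(\frac{95}{48}D^2+\frac{N^2}2+\frac{Z^2}{32}\Big).
\]
The first factor on the right is less than $0.728+0.08+0.19<1$. We bound $\frac{95}{48}D^2$ by Lemma~\ref{lem:2} and cancel $2DR$ to get
\[
\sum_{t<T}a_t\E[\G_t]=D^2+R^2\le2L(f(x_0)-f^*)+\frac{3I^2\sigma^2}{2b}+\frac{97^2}2\Big(\frac{\sigma^2}{b_1}+\frac{\zeta^2}2\Big)\log(T+1).
\]
Now use $a_t\ge a_{T-1}$, divide by $Ta_{T-1}$, and apply~\eqref{eq:s2}. Since $97^2/2\le192^2/4$ and $97^2/4\le2\cdot192^2/21$, we obtain~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
With these choices, $I^2/T=O((KT)^{-2/3})$ and $I^2/b=1$, so~\eqref{eq:main} gives the rate. The two counts follow by solving for $T$ and using $T/I=O(K^{1/3}T^{5/6})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:retune}]
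The bounds on $\gamma$ and $W_t$, the estimates~\eqref{eq:s1} and~\eqref{eq:s2}, and Proposition~\ref{prop:sum} hold when $K$ in~\eqref{eq:par} is any real number at least $1/I$. In particular, they hold for $K'$. Apart from the definition of averages, the actual number of clients enters the proof only through the two variance factors $1/K$ in~\eqref{eq:noise}, and $1/K\le1/K'$. As $K'(I-1)\le10$, the proof of Theorem~\ref{thm:main}(a) applies with $K'$ in place of $K$.
\end{proof}

\end{document}
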